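# Consistent Hierarchical Classification: A Short Proof along One Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized tree distance loss charges a hierarchical prediction for its distance to the true label and for its depth. Cao, Feng, and An (2024) showed that surrogates assembled from a strictly proper binary loss, or from the absolute loss, are consistent for this metric and obey a data-dependent regret transfer bound. Their proof first determines the Bayes classifier and then matches it with the solutions of a family of binary problems. In this paper, we show that both steps can be dropped. Walking through the tree from an arbitrary prediction to the learned one gives an exact formula for the difference of their risks. Consistency follows from the signs of its terms, and the regret transfer bound follows from one use of Hölder's inequality. The argument needs no extra assumption, recovers the stated constants, and proves the bound against every competing classifier, optimal or not.

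## 1 Introduction

When class labels form a tree, a classifier may answer with an internal node and so trade detail for safety. Under the tree distance loss, the best answer is a deepest node whose subtree has probability at least $1/2$ (Ramaswamy et al., 2015). Cao et al. (2024) added a depth penalty of weight $c$, which moves this threshold to $(1+c)/2$. Their main result is that a family of surrogates is consistent for the new metric (their Theorem 5), together with its quantitative form, a regret transfer bound (their Theorem 6).

The only proof of this result that we know is the original one. It characterizes the Bayes classifier by a case analysis, rewrites the risk as a sum of binary risks, and checks that the binary optima assemble into a Bayes classifier. It then decomposes the regret and shows that the terms outside one path vanish. Plaud et al. (2025) later rederived the Bayes classifier from a general decoding lemma, and Urbani et al. (2024) and Hilfiker et al. (2026) established propriety of other tree-based scores.

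This paper compares the learned classifier directly with an arbitrary competitor, so the Bayes classifier never has to be found. Our contributions are the following:

- We express the difference of the two risks as a sum over the path between the two predictions. The model's own thresholds give the direction of each step.
- We deduce consistency and the regret transfer bound from this identity in a few lines each, for every tree and every $c\in[0,1]$.
- We obtain the bound for all competitors, and we recover the Bayes classifier afterwards as a by-product.

Appendices A–E contain the whole proof, and Hölder's inequality is the only outside result they use.

## 2 Background: Generalized Tree Distance Loss and Surrogates

This section fixes the setting, which is that of Cao et al. (2024).

**Notations:** Let $H$ be a tree on $[K]$ with root $1$, and let $\Delta^K$ be the probability simplex. For $i\ge2$, *edge $i$* is the edge between $i$ and its parent. Table 1 collects the other symbols. All functions are measurable, and we set $0\cdot\infty=0$ and $0^0=1$.

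Table 1: Symbols for the label tree.

| Symbol | Meaning |
|---|---|
| $\mathrm{Lev}(i)$ | distance from $i$ to the root |
| $T_i$ | $i$ together with its descendants |
| $s_i(y)$ | $\mathbb I(y\in T_i)$ |
| $W_i(\boldsymbol u)$ | $\sum_{y\in T_i}u_y$ |
| $\Pi(z,y)$ | set of edges on the path between $z$ and $y$ |
| $\boldsymbol e_y$ | point mass at $y$ |

**Target Loss:** Let $(X,Y)\sim\mathcal D$, with class posterior $\boldsymbol\eta(x)\in\Delta^K$, and fix $c\in[0,1]$. The tree distance loss, its generalization, and the risk of a classifier $f:\mathcal X\to[K]$ are

$$\ell_H(z,y)=|\Pi(z,y)|,\qquad \ell_H^c(z,y)=\ell_H(z,y)+c\,\mathrm{Lev}(z),\qquad R(f)=\mathbb E\,\ell_H^c(f(X),Y).$$

**Binary Losses:** For $\phi:[0,1]\times\{0,1\}\to[0,\infty]$ and $v,p\in[0,1]$, put

$$L(v,p)=p\,\phi(v,1)+(1-p)\,\phi(v,0),\qquad \rho(v,p)=L(v,p)-\min_w L(w,p).$$

Throughout, $\phi$ is of one of two kinds.

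- It is *strictly proper*: $v=p$ is the only minimizer of $L(\cdot,p)$.
- It is the *mean absolute error* (MAE), $\phi(v,s)=|v-s|$. Then $L(v,p)=p+v(1-2p)$, so $v=\mathbb I(p>1/2)$ is a minimizer, and is the only one unless $p=1/2$.

In both cases $L(1/2,1/2)$ is finite, so $\min_wL(w,p)\le L(1/2,p)$ is bounded in $p$. We also define

$$\delta(v,p)=\begin{cases}1-2p,& v>1/2,\\ 2p-1,& v\le 1/2.\end{cases}$$

For a Bernoulli$(p)$ label, the zero-one regret of the prediction $\mathbb I(v>1/2)$ is $\max\{\delta(v,p),0\}$. Thus, if $\phi$ has a binary regret transfer bound $\mathcal O(\epsilon^\alpha)$ with $\alpha\in(0,1]$, there is a constant $\kappa>0$, depending only on $\phi$, such that

$$\delta(v,p)\le\kappa\,\rho(v,p)^\alpha\qquad\text{for all }v,p\in[0,1].\tag{1}$$

A bound given only for small $\epsilon$ also implies (1) after enlarging $\kappa$, because $\delta\le1$.

**Surrogates and Link:** A model is a map $\hat{\boldsymbol\eta}:\mathcal X\to\Delta^K$. The surrogate of Cao et al. is

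$$\Phi(\boldsymbol u,y)=\sum_{i=2}^K\big[\phi(W_i(\boldsymbol u),s_i(y))+c\,\phi(W_i(\boldsymbol u),0)\big].$$

We write $\mathrm{Regret}^\Phi(\hat{\boldsymbol\eta})$ for the surrogate risk $\mathbb E\,\Phi(\hat{\boldsymbol\eta}(X),Y)$ minus its infimum over all models. Their link sends $\boldsymbol u\in\Delta^K$ to the label $m(\boldsymbol u)$ that satisfies

$$m(\boldsymbol u)\in T_i\iff W_i(\boldsymbol u)>1/2\qquad(2\le i\le K).\tag{2}$$

The learned classifier is $\hat f=m\circ\hat{\boldsymbol\eta}$, which they denote by $\varphi\circ\mathcal F_{\hat{\boldsymbol\eta}}$. Suppressing the argument $x$, we abbreviate

$$\boldsymbol q=\frac{\boldsymbol\eta+c\,\boldsymbol e_1}{1+c}\in\Delta^K,\qquad p_i=W_i(\boldsymbol q)=\frac{W_i(\boldsymbol\eta)}{1+c},\qquad v_i=W_i(\hat{\boldsymbol\eta})\qquad(2\le i\le K).$$

## 3 Path-wise Representation

We begin by confirming that the link is well defined.

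**Lemma 1.** (Majority Label) For each $\boldsymbol u\in\Delta^K$, exactly one label satisfies (2).

Appendix A gives the proof. This is the majority rule for medians of trees (Goldman, 1971; Bandelt and Barthélemy, 1984), and it is Lemma 2 of Cao et al.

Condition (2) tells us how every walk to $\hat f(x)$ must proceed. Wherever the walk starts, it can cross edge $i$ only downward if $v_i>1/2$, and only upward otherwise. Adding up the cost of its steps gives our main tool.

**Lemma 2.** (Path-wise Representation of the Risk) For every model $\hat{\boldsymbol\eta}$ and every classifier $f$,

$$R(\hat f)-R(f)=(1+c)\,\mathbb E\sum_{i\in\Pi(f(X),\hat f(X))}\delta(v_i,p_i).\tag{3}$$

Appendix B gives the proof. The competitor $f$ enters (3) only through the range of summation, which is why we need no information about it.

## 4 Consistent Surrogates

The surrogate is already a sum over edges. Its terms are coupled through the simplex, but they can all be minimized at once.

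**Lemma 3.** (Surrogate Regret) The infimum of the surrogate risk is finite and attained, and every model satisfies

$$\mathrm{Regret}^\Phi(\hat{\boldsymbol\eta})=(1+c)\,\mathbb E\sum_{i=2}^K\rho(v_i,p_i).\tag{4}$$

Appendix C gives the proof. When (4) vanishes, no term of (3) is positive, and we obtain Theorem 5 of Cao et al.

**Theorem 1.** (Consistency) Let $\phi$ be strictly proper or MAE, and let $\hat{\boldsymbol\eta}$ be any minimizer of the surrogate risk. Almost surely, each $\mathbb I(v_i>1/2)$ is an optimal zero-one prediction for a Bernoulli$(p_i)$ label. Moreover, $R(\hat f)\le R(f)$ for every classifier $f$.

Appendix D gives the proof. Cao et al. write the first assertion as an equality with the binary Bayes classifier $\mathbb I(p_i\ge1/2)$. That equality has to be read up to ties, as it is here. At $p_i=1/2$ both predictions are optimal, and a strictly proper loss yields $v_i=1/2$ and hence the prediction $0$.

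## 5 Regret Transfer Bound

For a model that is only close to optimal, inequality (1) compares the terms of (3) with those of (4). Let

$$\overline L(\hat{\boldsymbol\eta},f)=\mathbb E\,\ell_H(\hat f(X),f(X)),$$

which is the expected number of terms in (3).

**Theorem 2.** (Bound against Any Competitor) Let $\phi$ be strictly proper or MAE, and suppose that it satisfies (1). For every model $\hat{\boldsymbol\eta}$ and every classifier $f$,

$$R(\hat f)-R(f)\le\kappa\,\big[(1+c)\,\overline L(\hat{\boldsymbol\eta},f)\big]^{1-\alpha}\,\mathrm{Regret}^\Phi(\hat{\boldsymbol\eta})^\alpha.\tag{5}$$

Appendix E gives the proof. Choosing any Bayes classifier as $f$ yields Theorem 6 of Cao et al., with the constant $k=2^{1-\alpha}\kappa$, which depends only on $\phi$. Since $c\le1$, the same choice in the next statement yields their Corollary 1.

**Corollary 1.** (Log Loss and MAE) For the log loss,

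$$R(\hat f)-R(f)\le\sqrt{2(1+c)\,\overline L(\hat{\boldsymbol\eta},f)\,\mathrm{Regret}^\Phi(\hat{\boldsymbol\eta})}.$$

For MAE,

$$R(\hat f)-R(f)\le2\,\mathrm{Regret}^\Phi(\hat{\boldsymbol\eta}).$$

Appendix F computes the two constants.

## 6 Comparison with the Existing Proof

### 6.1 Removed and Shared Steps

Table 2 shows what becomes of each step of the original argument.

Table 2: The two proofs side by side.

| Step in Cao et al. (2024) | In this paper |
|---|---|
| Theorem 1: Bayes classifier, by case analysis | not needed |
| Theorem 3: binary optima assemble into a Bayes classifier | not needed |
| Appendix I: regrets off the path vanish | not needed |
| Theorem 2, Lemma 1, Theorem 4: node-wise loss, risk, and regret | replaced by Lemma 2 |
| Lemma 2: coherency | Lemma 1 |
| Appendix H: surrogate minimizers | Lemma 3 |
| Appendix I: Jensen's inequality, then Hölder's | Hölder's inequality once |

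The individual ingredients are known. The cost of moving across one edge is classical in facility location (Goldman, 1971). It underlies the analysis of Ramaswamy et al. (2015), and it appears in Plaud et al. (2025), in Fei and Luo (2026), and in Appendix A of Cao et al., who also sum it along a path of ties. The surrogate minimizers in Lemma 3 and the use of Hölder's inequality to bring in the path length are due to Cao et al. What we add is the choice to walk from an arbitrary competitor to the learned prediction, which removes the first three rows of the table and merges the three results in the fourth.

### 6.2 Bayes Optimality as a By-product

Although the theorems above do not use it, the Bayes classifier can be read off from (3). Fix $x$, let $t=(1+c)/2$, and call edge $i$ *tied* if $W_i(\boldsymbol\eta)=t$, that is, if $p_i=1/2$. Let $U$ be the set of labels whose heaviest child subtree has $\boldsymbol\eta$-mass exactly $t$.

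**Corollary 2.** (Bayes Optimality) The labels of least conditional risk are $m(\boldsymbol q)$ and the endpoints of the tied edges. This set contains

$$B=\Big(\operatorname*{argmax}_{y:\,W_y(\boldsymbol\eta)\ge t}\mathrm{Lev}(y)\Big)\cup U,$$

and it equals $B$ when $c>0$.

Appendix G gives the proof. The equality with $B$ is Theorem 1 of Cao et al., whose proof also treats $c>0$. At $c=0$ the inclusion can be strict. Take the path $2-1-3-4$ rooted at $1$, with $\eta_2=\eta_4=1/2$. Every label has conditional risk $3/2$, while $B=\{1,3,4\}$.

## 7 Conclusion

We gave a short proof of the consistency theorem and the regret transfer bound of Cao et al. (2024). One walk through the tree expresses the risk difference between the learned classifier and any competitor, and each step of the walk is controlled by one term of the surrogate regret. The Bayes classifier, which was the starting point of the original proof, becomes a corollary.

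## A Proof of Lemma 1

*Proof.* Let $m$ be a deepest label with $W_m(\boldsymbol u)>1/2$. One exists because $W_1(\boldsymbol u)=1$. If $m\in T_i$, then $W_i(\boldsymbol u)\ge W_m(\boldsymbol u)>1/2$. Conversely, if $W_i(\boldsymbol u)>1/2$, then $T_i$ and $T_m$ intersect and so are nested, and the choice of $m$ gives $m\in T_i$. Uniqueness holds because two distinct labels are separated by $T_i$ for any edge $i$ between them. □

## B Proof of Lemma 2

*Proof.* Fix $x$. Moving the prediction down edge $i$ brings it one step closer to the labels in $T_i$, takes it one step farther from all others, and raises its level by one. The conditional risk therefore changes by

$$-W_i(\boldsymbol\eta)+\big(1-W_i(\boldsymbol\eta)\big)+c=(1+c)(1-2p_i).$$

Moving up the edge changes it by the opposite amount.

Now follow the path from $f(x)$ to $\hat f(x)$. An edge $i$ of this path is crossed downward exactly when the destination lies in $T_i$, which by (2) means $v_i>1/2$. In either direction, then, the step changes the conditional risk by $(1+c)\,\delta(v_i,p_i)$. Summing the steps and averaging over $x$ gives (3). □

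## C Proof of Lemma 3

*Proof.* Given $x$, the losses $\phi(W_i(\boldsymbol u),1)$ and $\phi(W_i(\boldsymbol u),0)$ receive the expected weights $W_i(\boldsymbol\eta)$ and $1+c-W_i(\boldsymbol\eta)$. Hence

$$\mathbb E[\Phi(\boldsymbol u,Y)\mid X=x]=(1+c)\sum_{i=2}^K L(W_i(\boldsymbol u),p_i).$$

A single $\boldsymbol u$ minimizes every term. For strictly proper $\phi$, take $\boldsymbol u=\boldsymbol q$, so that $W_i(\boldsymbol u)=p_i$. For MAE, take $\boldsymbol u=\boldsymbol e_{m(\boldsymbol q)}$, so that $W_i(\boldsymbol u)=\mathbb I(p_i>1/2)$ by (2). Both choices are measurable in $x$. The least surrogate risk is thus the finite number $(1+c)\,\mathbb E\sum_{i\ge2}\min_wL(w,p_i)$, and subtracting it gives (4). □

## D Proof of Theorem 1

*Proof.* By (4), almost surely each $v_i$ minimizes $L(\cdot,p_i)$. If $p_i\ne1/2$, this forces $v_i=p_i$ for a strictly proper loss and $v_i=\mathbb I(p_i>1/2)$ for MAE. In both cases $v_i$ lies on the same side of $1/2$ as $p_i$, so $\delta(v_i,p_i)<0$. If $p_i=1/2$, then $\delta(v_i,p_i)=0$. Every binary prediction is therefore optimal, and (3) gives $R(\hat f)\le R(f)$ for all $f$. □

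## E Proof of Theorem 2

*Proof.* Write $\Pi=\Pi(f(X),\hat f(X))$. Apply (3), then (1), then Hölder's inequality for the measure $\mathbb E\sum_{i\in\Pi}$, whose total mass is $\overline L(\hat{\boldsymbol\eta},f)$:

$$R(\hat f)-R(f)\le(1+c)\,\kappa\,\mathbb E\sum_{i\in\Pi}\rho(v_i,p_i)^\alpha\le(1+c)\,\kappa\,\overline L(\hat{\boldsymbol\eta},f)^{1-\alpha}\Big(\mathbb E\sum_{i\in\Pi}\rho(v_i,p_i)\Big)^\alpha.$$

Since $\rho\ge0$, identity (4) bounds the last expectation by $\mathrm{Regret}^\Phi(\hat{\boldsymbol\eta})/(1+c)$. This proves (5). □

## F Proof of Corollary 1

*Proof.* By Theorem 2, it suffices to verify (1), and we may assume $\delta(v,p)>0$. Then $p<1/2<v$ or $v\le1/2<p$, and $\delta(v,p)=|1-2p|$.

For the log loss, the binary Pinsker inequality (Cover and Thomas, 2006, Lemma 11.6.1) states that

$$\rho(v,p)=p\ln\frac pv+(1-p)\ln\frac{1-p}{1-v}\ge2(v-p)^2.$$

As $|v-p|\ge|1/2-p|$, we get $\rho\ge\delta^2/2$. So (1) holds with $\kappa=\sqrt2$ and $\alpha=1/2$.

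For MAE, $\rho(v,p)=|1-2p|\cdot|v-\mathbb I(p>1/2)|\ge\delta(v,p)/2$. So (1) holds with $\kappa=2$ and $\alpha=1$. □

## G Proof of Corollary 2

*Proof.* Let $m=m(\boldsymbol q)$, and apply (3) at the single point $x$ with $\hat{\boldsymbol\eta}=\boldsymbol q$. The conditional risk of a label $z$ exceeds that of $m$ by

$$(1+c)\sum_{i\in\Pi(z,m)}|1-2p_i|.$$

Thus $z$ is optimal exactly when all edges between $z$ and $m$ are tied. In particular, every optimal $z\ne m$ is an endpoint of a tied edge.

Conversely, let edge $i$ be tied. The $\boldsymbol q$-masses of $T_i$ and $T_m$ sum to more than $1$, and $m\notin T_i$ by (2), so $i$ is a proper descendant of $m$. Each edge $j$ between them has $T_i\subseteq T_j$ and $m\notin T_j$, whence $1/2=p_i\le p_j\le1/2$. Both endpoints of edge $i$ are therefore optimal.

It remains to compare with $B$. Since $t\ge1/2$, the set $U$ consists of the upper endpoints of tied edges. The labels with $W_y(\boldsymbol\eta)\ge t$ are $m$, its ancestors, and the lower endpoints of tied edges. If no edge is tied, then $B=\{m\}$. Otherwise the deepest of these labels are lower endpoints of tied edges, so every label in $B$ is optimal.

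Finally, if $c>0$, two disjoint subtrees cannot both have mass $t>1/2$. The tied edges then form a single path descending from $m$. Its last vertex is the argmax in $B$ and its other vertices make up $U$, so $B$ contains every optimal label. □
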